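\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{microtype}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\xn}{\xi_{\mathrm{n}}}
\newcommand{\xd}{\xi_{\mathrm{d}}}
\newcommand{\yd}{y_{\mathrm{d}}}
\newcommand{\tn}{\tau_{\mathrm{n}}}

\title{\bf A short proof of asymptotic tracking for Lyapunov redesign
model-following control with output time-derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the tracking theorem of Tietze, Wulff and Reger for
model-following control of flat single-input systems with unmatched
uncertainties. As in their work, the uncertainty preserves the relative degree
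and obeys known bounds, the output derivatives are available and form global
coordinates, and the nominal loops are stabilised. We factor the true control
coefficient out of the error equation. The gain condition then says that the
switching gain dominates a single scalar, and no estimate of the control signal
is needed. Under this domination condition, the true coefficient may be any
positive multiple of the nominal one. For measurable, locally bounded feedback
functions and gain, the result also holds for Filippov solutions, which exist
for all time.
\end{abstract}

\section{Introduction}
In model-following control (MFC), a model control loop (MCL) steers a simulated
model towards the reference, while a process control loop (PCL) steers the
process towards the model. Tietze, Wulff and Reger \cite{TieWR2025} design the
PCL by Lyapunov redesign, a technique going back to Leitmann \cite{Lei1978} and
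Gutman \cite{Gut1979}. Building on \cite{WulPR2020}, they feed back derivatives
of the output, which moves unmatched uncertainties into the input channel.
Their main result \cite[Theorem~2]{TieWR2025} gives a switching gain that
ensures asymptotic tracking with bounded state.

The obstacle in the proof is that the control coefficient becomes uncertain.
In \cite{TieWR2025}, its deviation from the nominal value, multiplied by the
input, is counted as a disturbance. This disturbance grows with the very gain
that is meant to dominate it. One therefore estimates the input in terms of the
gain, inserts the estimate into the Lyapunov derivative, absorbs the
gain-dependent part, and solves for the gain. The shortest earlier treatment
known to us is the general one of Khalil \cite[Section~14.2]{Kha2002}. It is
more compact, but uses the same estimate and the same absorption.

The purpose of this note is to remove these steps. We compare the switching
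term with the value $\theta$ it would have to take to cancel the uncertainty
exactly. This value does not involve the gain, and the gain formula of
\cite{TieWR2025} is the obvious bound for $|\theta|$. The device is borrowed
from sliding mode control: $\theta$ is an analogue of Utkin's equivalent control
\cite{Utk1977}, and division by the true control coefficient is used for
reaching conditions in \cite[Chapter~7]{SloL1991} and
\cite[Section~14.1]{Kha2002}. A related result for integrator chains with
uncertain coefficient is \cite[Theorem~4]{HarLC2013}, which uses a different
control law and additional conditions on the nominal design. Our contribution is
the resulting proof for the unchanged controller and gain of \cite{TieWR2025}.
Convergence is obtained by Lyapunov's classical compactness argument, which we
write out. No stability theorem for discontinuous systems, such as that of
\cite{FisKD2012}, is invoked.

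Section~\ref{sec:problem} fixes the assumptions, and
Section~\ref{sec:unmatched} derives the dynamics of the output derivatives.
Section~\ref{sec:main} contains the controller, the theorem and its proof,
followed by a supplement on Filippov solutions. An example is worked out in
Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes.

\section{Problem definition}\label{sec:problem}
The process is
\begin{align}\label{eq:system}
  \dot x = f(x) + g(x)\,u + \Delta(x), \qquad y = h(x),
\end{align}
with $x(t)\in\R^n$ and $u(t),y(t)\in\R$. The maps $f,g,h$ are known, $\Delta$ is
unknown, and all four are sufficiently smooth. With $\Lie$ the Lie derivative,
put
\begin{align*}
  a = \Lie_f^n h, \qquad b = \Lie_g\Lie_f^{n-1}h, \qquad
  \tn = \begin{bmatrix} h & \Lie_{f+\Delta}h & \dots & \Lie_{f+\Delta}^{n-1}h
  \end{bmatrix}^\top .
\end{align*}
Of the standing assumptions of \cite{TieWR2025}, we need the following.
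\begin{itemize}
  \item[(A1)] On $\R^n$, $b\neq0$ and $\Lie_g\Lie_{f+\Delta}^k h=0$ for
  $k=0,\dots,n-2$.
  \item[(A2)] The map $\tn$ is a diffeomorphism of $\R^n$ onto $\R^n$.
  \item[(A3)] The reference $\yd$ and its first $n$ derivatives are bounded.
\end{itemize}
The controller has access to $x$, to $y,\dots,y^{(n-1)}$ and to
$\yd,\dots,\yd^{(n)}$. It has to achieve $y(t)-\yd(t)\to0$ while keeping $x$
bounded. We write $\xd=[\yd,\dots,\yd^{(n-1)}]^\top$, so that
$\dot\xi_{\mathrm d}=A\,\xd+B\,\yd^{(n)}$, where $(A,B)$ is the Brunovsk\'y pair
of a chain of $n$ integrators.

\section{Unmatched uncertainties}\label{sec:unmatched}
The vector $\Delta(x)$ need not be parallel to $g(x)$. Its effect on the output
is nevertheless described by two scalar functions $\Delta_1$ and $\Delta_3$,
numbered as in \cite{TieWR2025} and defined by
\begin{align*}
  \Lie_{f+\Delta}^n h = a+\Delta_1, \qquad
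  \Lie_g\Lie_{f+\Delta}^{n-1}h = (1+\Delta_3)\,b .
\end{align*}
Indeed, the derivative of $\Lie_{f+\Delta}^k h$ along \eqref{eq:system} is
$\Lie_{f+\Delta}^{k+1}h+u\,\Lie_g\Lie_{f+\Delta}^k h$. By (A1), the vector
$\xn=\tn(x)$ therefore equals $[y,\dots,y^{(n-1)}]^\top$ and satisfies
\begin{align}\label{eq:chain}
  \dot\xi_{\mathrm n} = A\,\xn + B\big(a+\Delta_1+(1+\Delta_3)\,b\,u\big).
\end{align}
Here and below we omit arguments where no confusion can arise.

\section{Main result}\label{sec:main}
We recall the controller of \cite{TieWR2025} and then prove that it achieves
tracking. Our symbols $\eta,e,V,W,w,\Gamma$ correspond to
$\tilde\xi^\star,\tilde\xi_{\mathrm n},\tilde V,\tilde W,\tilde w,
\tilde\Gamma_{\mathrm n}$ in that paper.

\subsection{Control design}
The MCL is the integrator chain
\begin{align}\label{eq:mcl}
  \dot\xi^\star = A\,\xi^\star+B\,\omega^\star, \qquad
  \omega^\star=\yd^{(n)}+v(\eta), \qquad \eta=\xi^\star-\xd ,
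\end{align}
so its tracking error obeys $\dot\eta=A\,\eta+B\,v(\eta)$. The PCL applies a
feedback $\tilde v$ of the error $e=\xn-\xi^\star$. The two feedback functions
are designed as follows.
\begin{itemize}
  \item[(A4)] The origin of $\dot\eta=A\,\eta+B\,v(\eta)$ is asymptotically
  stable, and $\eta(0)$ lies in its region of attraction. Thus every solution
  from $\eta(0)$ is bounded and tends to zero.
  \item[(A5)] There are a positive definite, radially unbounded $C^1$ function
  $V$ and a continuous positive definite function $W$ with
  \begin{align*}
    V'(e)\big(A\,e+B\,\tilde v(e)\big)\le -W(e)
    \quad\text{for all } e\in\R^n .
  \end{align*}
\end{itemize}
The condition on $\eta(0)$ is void for a globally stabilising $v$, which is
understood in \cite{TieWR2025}, where the initial model state is arbitrary.
The control law is
\begin{align}\label{eq:u}
  u=\frac{q-\Gamma\,\sgn w}{b}, \qquad
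  q=-a+\omega^\star+\tilde v(e), \qquad w=V'(e)\,B .
\end{align}
Like $q$, the gain $\Gamma$ may be any function of $(t,x,\xi^\star)$.

A \emph{solution} is a locally absolutely continuous pair $(x,\xi^\star)$ on an
interval $[0,T)$ that satisfies \eqref{eq:system}, \eqref{eq:mcl} and
\eqref{eq:u} almost everywhere. To include sliding motions, $\sgn 0$ may take
any value in $[-1,1]$. Statements about $t\to\infty$ refer to solutions with
$T=\infty$. Existence is treated in Section~\ref{sec:filippov}.

\subsection{Stability and asymptotic tracking}
\begin{thm}[{\cite[Theorem~2]{TieWR2025}}]\label{thm:main}
Assume \textup{(A1)--(A5)}. Suppose that, for known functions
$\delta_1,\delta_3$ of $x$, the inequalities
\begin{align}\label{eq:bounds}
  |\Delta_1|\le\delta_1, \qquad |\Delta_3|\le\delta_3<1, \qquad
  \Gamma\ge\frac{\delta_1+\delta_3\,|q|}{1-\delta_3}
\end{align}
hold everywhere. Then, for every solution of the closed loop
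\eqref{eq:system}, \eqref{eq:mcl}, \eqref{eq:u}, the state $x$ is bounded and
$\lim_{t\to\infty}(y(t)-\yd(t))=0$.
\end{thm}

\begin{proof}
Since $1+\Delta_3\ge1-\delta_3>0$, the scalar
\begin{align}\label{eq:theta}
  \theta=\frac{\Delta_1+\Delta_3\,q}{1+\Delta_3}
\end{align}
satisfies $|\theta|\le\Gamma$ by \eqref{eq:bounds}. Subtract \eqref{eq:mcl} from
\eqref{eq:chain}, and insert $b\,u=q-\Gamma\sgn w$ and
$a-\omega^\star=\tilde v(e)-q$. This gives
\begin{align}\label{eq:error}
  \dot e = A\,e+B\,\tilde v(e)+(1+\Delta_3)\,B\,(\theta-\Gamma\sgn w),
\end{align}
and hence, by (A5), almost everywhere
\begin{align}\label{eq:decrease}
  \dot V \le -W(e)+(1+\Delta_3)\big(\theta\,w-\Gamma\,|w|\big)\le -W(e).
\end{align}

Thus $V(e(t))$ is nonincreasing and $e$ is bounded. If $V(e(t))$ had a limit
$c>0$, then $e$ would remain in the compact set $\{c\le V\le V(e(0))\}$. There
$W$ has a positive minimum, and \eqref{eq:decrease} would make $V$ negative in
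finite time. So $V(e(t))\to0$, and therefore $e(t)\to0$.

By (A4), $\xn-\xd=\eta+e$ is bounded and tends to zero. Its first entry is
$y-\yd$. Finally, $x=\tn^{-1}(\xd+\eta+e)$ is bounded by (A2) and (A3).
\end{proof}

Equation \eqref{eq:error} explains the controller. If the switching term
$r=-\Gamma\sgn w$ were replaced by the unknown value $\theta$, the error would
follow its nominal dynamics. The actual switching term minimises $\dot V$ over
the interval $[-\Gamma,\Gamma]$, which contains $\theta$, so it does at least as
well. The fraction in \eqref{eq:bounds} is exactly the largest value of
$|\theta|$ that the bounds allow. It is attained for $\Delta_3=-\delta_3$ and
$\Delta_1=\pm\delta_1$ with $\Delta_1 q\le0$.

By comparison, the arguments of \cite{TieWR2025} and
\cite[Section~14.2]{Kha2002} pass through an estimate
\begin{align}\label{eq:old}
  |\Delta_1+\Delta_3\,(q+r)|\le\varrho+\kappa\,|r|, \qquad \kappa<1,
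\end{align}
with $\varrho$ and $\kappa$ independent of $r$, and then absorb
$\kappa\,\Gamma|w|$ into $-\Gamma|w|$. The proof above contains neither step.
This is more than a change of notation: \eqref{eq:old} can hold for all $r$ only
if $|\Delta_3|<1$, whereas our proof uses \eqref{eq:bounds} only to obtain
$1+\Delta_3>0$ and $|\theta|\le\Gamma$. It therefore also proves the following.

\begin{cor}\label{cor:sign}
Theorem~\ref{thm:main} remains true if \eqref{eq:bounds} is replaced by the
conditions $1+\Delta_3>0$ and $|\theta|\le\Gamma$ everywhere, with $\theta$ from
\eqref{eq:theta}.
\end{cor}

\subsection{Filippov solutions}\label{sec:filippov}
The choice of solution concept and the existence of solutions are not discussed
in \cite{TieWR2025}. We settle both for Filippov solutions. The proof of
Theorem~\ref{thm:main} does not depend on this subsection.

Write the closed loop as $\dot z=F(t,z)$, with $z=(x,\xi^\star)$ and $\sgn0=0$.
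A Filippov solution is a locally absolutely continuous function with
\begin{align*}
  \dot z\in K(t,z)=\bigcap_{s>0}\ \bigcap_{N\text{ null}}
  \overline{\mathrm{co}}\;F\big(t,\mathcal B_s(z)\setminus N\big)
\end{align*}
almost everywhere, where $\mathcal B_s(z)$ is the ball of radius $s$ about $z$.
If $F$ is measurable and locally bounded, such a solution exists locally from
every initial time and state \cite[\S7]{Fil1988}.

\begin{prop}\label{prop:filippov}
Assume the hypotheses of Theorem~\ref{thm:main} or Corollary~\ref{cor:sign},
with \textup{(A4)} understood for Filippov solutions. Let $v$, $\tilde v$ and
$\Gamma$ be Borel measurable and locally bounded. Then the closed loop has a
Filippov solution for every $x(0)$. Every maximal Filippov solution is defined
on $[0,\infty)$, is bounded, and satisfies $y(t)-\yd(t)\to0$.
\end{prop}

\begin{proof}
The map $F$ is measurable and locally bounded, which gives local existence. Put
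$e(z)=\tn(x)-\xi^\star$ and $U(z)=V(e(z))$. The calculation leading to
\eqref{eq:decrease} is pointwise, and shows $U'(z)F(t,z)\le-W(e(z))$ for all
$(t,z)$. Fix $(t,z)$ and $\varepsilon>0$. As $U'$ and $W\circ e$ are continuous
and $F$ is locally bounded,
\begin{align*}
  U'(z)\,F(t,\bar z)\le-W(e(z))+\varepsilon
\end{align*}
for all $\bar z$ near $z$. This inequality passes to closed convex hulls, and so
to $K(t,z)$. Letting $\varepsilon\to0$, we obtain $\dot V\le-W(e)$ almost
everywhere along every Filippov solution.

Since \eqref{eq:mcl} does not involve $x$, the error $\eta$ is a Filippov
solution of the equation in (A4). The last two paragraphs of the proof of
Theorem~\ref{thm:main} thus apply unchanged. In particular, $x$ and
$\xi^\star=\xd+\eta$ are bounded on $[0,T)$. If $T<\infty$, then $\dot z$ is
essentially bounded too, so $z$ has a limit at $T$ and can be continued from it.
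Hence $T=\infty$ for a maximal solution.
\end{proof}

\subsection{Special case: single-loop control}
Let $v(0)=0$ and $\xi^\star(0)=\xd(0)$. Stability in (A4) forces $\eta\equiv0$.
Then $e=\xn-\xd$ and $q=-a+\yd^{(n)}+\tilde v(e)$, so \eqref{eq:u} no longer
involves a model. In this case Theorem~\ref{thm:main} is the single-loop result
\cite[Corollary~3]{TieWR2025}.

\section{Illustrative example}\label{sec:example}
The example of \cite{TieWR2025} is
\begin{align*}
  \dot x_k=(1+\alpha_k)\,x_{k+1}\quad(k<n), \qquad
  \dot x_n=u+\Phi(x), \qquad y=x_1,
\end{align*}
with unknown constants $\alpha_k\in(-1,1)$ and a known bound
$|\Phi|\le\delta$. The nominal system is the integrator chain, so $a=0$ and
$b=1$. The map $\tn$ is linear and diagonal with positive entries, and (A1) and
(A2) hold. With $p=\prod_{k=1}^{n-1}(1+\alpha_k)>0$ we have
$y^{(n)}=p\,(u+\Phi)$, so
\begin{align*}
  \Delta_1=p\,\Phi, \qquad \Delta_3=p-1, \qquad \theta=\Phi+(1-p^{-1})\,q .
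\end{align*}
Let the reference and the nominal design satisfy (A3)--(A5). If
$|p-1|\le\rho<1$, then Theorem~\ref{thm:main} and Corollary~\ref{cor:sign} give
tracking for the respective gains
\begin{align*}
  \Gamma=\frac{1+\rho}{1-\rho}\,\delta+\frac{\rho}{1-\rho}\,|q|
  \qquad\text{and}\qquad
  \Gamma=\delta+\frac{\rho}{1-\rho}\,|q| .
\end{align*}
For the value $\rho=1/4$ used in \cite{TieWR2025}, the coefficient of $\delta$
drops from $5/3$ to $1$. Moreover, $|1-p^{-1}|\le1$ whenever $p\ge1/2$, so the
single gain $\Gamma=\delta+|q|$ works for all such $p$. This includes $n=3$ with
$\alpha_1=\alpha_2=1/2$, where $\Delta_3=5/4$ and the estimate \eqref{eq:old}
fails for large $|r|$.

\section{Conclusion}\label{sec:conclusion}
The tracking theorem of \cite{TieWR2025} follows from the identity
\eqref{eq:error} and the bound $|\theta|\le\Gamma$. Keeping the uncertain
control coefficient as a positive factor makes it unnecessary to estimate the
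input or to solve for the gain. Under (A1)--(A5), the same lines give tracking
for any positive ratio of true to nominal coefficient, provided that the gain
dominates $|\theta|$.

\end{document}
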